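# Overfitting Breaks Consensus in Predictive Loops: A Sharp Threshold for Least Squares with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that retrains on the opinions it has influenced can drive a social network to consensus. This is known for platforms that copy or average what they observe, and simulations have suggested it for fitted models. We determine when it holds for least squares and related linear learners. Our setting is any large connected network of bounded degree, a random set of unobserved individuals, Gaussian features independent of the network, and predictions clipped to $[0,1]$. The outcome depends on the product of two numbers: the learner's amplification $V$ of label noise, and a collision probability $q$ of random walks on the network. Under full platform susceptibility, if $Vq$ stays below one, innate opinions bounded away from the extremes converge to a consensus with high probability. If $Vq$ stays above one, every interior consensus has linearly many unstable directions. In that case, as the population grows, arbitrarily small independent differences in innate opinions produce macroscopic disagreement in a constant fraction of rounds. For minimum-norm least squares with isotropic features, consensus fails in a window around the interpolation threshold, where the ratio of features to observations lies between $1/(1+q)$ and $1+q$. We also find the ridge penalty that closes this window, and the threshold under partial susceptibility.

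## 1 Introduction

Does a platform that only tries to predict opinions bring people together or pull them apart? Wu, Abebe and Mendler-Dünner (2026) made this question precise. In their *predictive loop*, predictions shift opinions, opinions spread through the network, and the platform retrains on the result. They proved that strong platform influence produces consensus when the platform repeats the opinions it observes and assigns their mean to everyone else.

Those rules never leave the range of the data, whereas a fitted model can. Wu et al. therefore simulated clipped least squares and boosted trees, trained on 80% of a population and applied to the rest. They again observed consensus, and left the theory of parametric prediction open.

We develop this theory for linear learners with Gaussian features, under the same division into observed and unobserved individuals. Consensus turns out to depend on how much the learner overfits. A model makes idiosyncratic errors on the individuals it does not observe. They adopt these errors and pass them to their observed peers. The errors then return as label noise, and the retrained model spreads them again. The network damps the variance of this noise by a factor $q\le1$, and the learner multiplies it by a factor $V$.

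### 1.1 Our work

We prove that $Vq=1$ is a sharp threshold. The following statements hold with high probability on connected networks of bounded degree, under the assumptions of Section 3.

- *Consensus below the threshold.* Under full platform susceptibility and $Vq\le1-\varepsilon$, the clipped loop converges to a consensus after polylogarithmically many rounds (Theorem 1). The innate opinions need not be close to each other.
- *Polarization above the threshold.* If $Vq\ge1+\varepsilon$, the linearized loop has linearly many expanding eigenvalues (Theorem 2). For i.i.d. innate opinions of arbitrarily small positive variance, and over any long fixed horizon, a constant fraction of rounds have linearly many predictions at each extreme (Theorem 3).
- *Model size and performativity as control parameters.* Least squares passes from consensus to polarization and back as isotropic features are added (Corollary 1). Under partial susceptibility, the same product separates bounded from unbounded amplification of innate disagreement (Theorems 3 and 4).

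The instability needs no adversarial features, influential hubs or engagement objective. It occurs for some model sizes on every network that we consider.

## 2 Preliminaries and related work

### 2.1 Peer influence

Let $W$ be the matrix that averages over neighbors in a graph on $[n]$, and let $\Lambda_\alpha=\mathrm{diag}(\alpha_i)$ collect the peer susceptibilities. The dynamics of Friedkin and Johnsen (1990) map initial opinions $x$ to the equilibrium $\Psi x$, where
$$\Psi=(I-\Lambda_\alpha W)^{-1}(I-\Lambda_\alpha)$$
is row-stochastic.

### 2.2 Platform influence

The closest work is Wu et al. (2026), whose model we use. Their mean estimator is our learner with no features. Acemoglu et al. (2026) study how an AI aggregator changes the value of a DeGroot consensus. Tsirtsis et al. (2026) study opinions that pass through a given AI transformation. In our work the platform's map is fitted to data, and its statistical error decides whether a consensus forms.

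### 2.3 Performative prediction

Retraining converges when the data are sufficiently insensitive to the model (Perdomo et al., 2020; Mofakhami et al., 2023). Mahrous and Di Pietro (2026) give a spectral threshold for networks of learners. Hardt (2026) shows that regularization controls strong feedback in population least squares. Cyffers et al. (2025) study ridge penalties for performative learning in high dimension. These works do not treat estimation error that travels between individuals.

Without clipping, our loop is a form of fitted value iteration. There, averaging rules are stable (Gordon, 1995), least squares can diverge (Tsitsiklis and Van Roy, 1996), and stability for given features is a spectral condition (Perdomo et al., 2022). We evaluate this condition for typical features and also analyze the clipped dynamics. Brellmann et al. (2023) find double descent in the error of temporal difference learning with random features.

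Our transition resembles the one in random recurrent networks (Sompolinsky et al., 1988). The proofs use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), in a uniform form similar to that of Li and Wei (2022). They also use the description of R-diagonal operators by Haagerup and Larsen (2000).

**Mathematical conventions.** For a vector $x$, we write $\bar x$ and $\mathrm{Var}(x)$ for the mean and variance of its entries. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The map $\mathrm{clip}$ truncates each entry to $[0,1]$. Positive constants $c,C$ depend only on the fixed parameters $\Delta,\alpha_0,\beta,\nu,C_0,\eta,\varepsilon$ and may change between lines. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

## 3 A model of predictive loops with a fitted predictor

Given predictions $f^{(t)}$ and innate opinions $x^*$, the expressed opinions are
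$$x^{(t)}_{\rm ex}=\Psi\big((1-\beta)x^*+\beta f^{(t)}\big).$$
The platform observes a set $O$ of $m$ individuals and predicts their most recent opinions for them. It predicts the remaining set $U$, of size $N$, from features $\phi_i\in\mathbb R^p$.

**(A1) Network.** The graph is connected and has maximum degree at most $\Delta$. All $\alpha_i$ lie in $[\alpha_0,1-\alpha_0]$ with $\alpha_0>0$, and $\beta\in(0,1]$. Each individual belongs to $U$ independently with probability $\nu\in(0,1)$.

**(A2) Learner.** The features are i.i.d. $\mathcal N(0,\Sigma)$, independent of the split, and fixed over time. Let $\Phi$ be the $m\times p$ matrix of observed features. On labels $x\in\mathbb R^O$, the platform fits
$$\hat\theta=\Phi^\top\varphi(\Phi\Phi^\top)(x-\bar x\mathbf 1)$$
for some function $\varphi$, and predicts $\mathrm{clip}(\bar x+\phi_u^\top\hat\theta)$ for $u\in U$. The matrix $S_0=\Sigma^{1/2}\Phi^\top\varphi(\Phi\Phi^\top)$ satisfies $m\|S_0\|^2\le C_0$ with high probability.

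**(A3) Innate opinions.** We have $x^*\in[\eta,1-\eta]^n$ with $\eta>0$. Given the split and $\Phi$, the vector $x^*$ is independent of the unobserved features.

The form of $\hat\theta$ covers least squares, ridge regression, principal component regression and early-stopped gradient descent. The quantities $p$, $\Sigma$ and $\varphi$ may depend on $n$.

Let $Q=I-\mathbf 1\mathbf 1^\top/m$ and $S=S_0Q$. Write the unobserved features as the rows of $X\Sigma^{1/2}$, with $X$ standard Gaussian. Put $R=\beta\Psi_{OO}$, $P=\beta\Psi_{OU}$ and $b=(1-\beta)(\Psi x^*)_O$. The observed opinions $x_t$ and the unobserved predictions $f_t$ obey
$$f_t=\mathrm{clip}(\bar x_t\mathbf 1+XSx_t),\qquad x_{t+1}=Rx_t+Pf_t+b,\qquad x_0=x^*_O. \tag{1}$$

### 3.1 Performative stability

A fixed point of (1) is *performatively stable*. Wherever no prediction is clipped, the loop is affine with linear part
$$A=M+PXS,\qquad M=R+P\mathbf 1\mathbf 1^\top/m .$$
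The two quantities that govern it are
$$V=\|S_0\|_F^2,\qquad q=\frac1m\|H\|_F^2,\quad\text{where } H=(I-R)^{-1}P .$$

The *noise amplification* $V$ is the mean squared prediction, on a new individual, of the linear fit to independent labels of mean zero and unit variance. It is the variance term of the bias–variance decomposition.

For the *collision probability* $q$, start two independent walks with transition matrix $\Psi$ at the same uniformly chosen observed individual. Kill each walk with probability $1-\beta$ per step, and stop it when it reaches $U$. Then $q$ is the probability that both stop at the same individual. With high probability $c\le q\le1$ (Lemma 1).

Both quantities are random. Each theorem below assumes (A1)–(A3), fixes $\varepsilon\in(0,1)$, and asserts that an implication holds with high probability.

## 4 Consensus below the threshold

**Theorem 1 (Consensus).** Let $\beta=1$. With high probability, if $Vq\le1-\varepsilon$, there is a $c^*\in(0,1)$ such that
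$$\max_{i\in[n]}\big|(x^{(t)}_{\rm ex})_i-c^*\big|\le \exp\!\big(-t/(\log n)^C\big)\qquad\text{for all }t\ge(\log n)^C .$$

This is a statement about all times at a fixed population size. Only $x^*_O$ enters the loop when $\beta=1$, so each innate opinion may depend on that individual's own features.

The theorem does not follow from a one-step bound by operator norms. For least squares with $p/m\to\gamma<1$, the quantity $m\|S_0\|^2$ tends to $(1-\sqrt\gamma)^{-2}>1$, although $V$ tends to zero with $\gamma$.

## 5 Polarization above the threshold

**Theorem 2 (Instability).** Let $\beta\in(0,1]$. With high probability, if $Vq\ge1+\varepsilon$, then $A$ has at least $cn$ eigenvalues of modulus at least $1+c$. If moreover $\beta=1$, then for the realized features and Lebesgue-almost every $x^*\in[0,1]^n$, the opinions do not converge to any consensus with value in $(0,1)$.

Thus every performatively stable point whose predictions all lie in $(0,1)$ is dynamically unstable. Clipping could in principle hold this instability at a negligible level. The next result shows that it does not.

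**Theorem 3 (Polarization).** Let $\beta\in(0,1]$. Let the $x_i^*$ be i.i.d. with a fixed law of variance $s^2>0$, independent of the split and the features. Fix $T\ge C\log(1/s)$. With high probability, if $Vq\ge1+\varepsilon$, then in at least $cT$ of the rounds $t<T$:

- at least $cn$ individuals receive the prediction $0$;
- at least $cn$ individuals receive the prediction $1$;
- $\mathrm{Var}(x_t)\ge c$.

The constants $c$ and $C$ do not depend on $s$ or $T$.

A population that starts in near agreement therefore develops a fixed amount of disagreement. The size of the initial differences affects only the delay.

## 6 Equilibrium response to model size and performativity

**Corollary 1 (Double descent).** Let $\beta=1$ and $p/m\to\gamma\in(0,\infty)$.

1. Consider minimum-norm least squares with $\gamma\ne1$ and $\Sigma=I$. If $\gamma<1$, any nonsingular $\Sigma$ is allowed. Theorems 2 and 3 apply when $\gamma$ lies inside the window
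$$\frac1{1+q}<\gamma<1+q,$$
and Theorem 1 applies when it lies outside. In both cases $\gamma$ must keep a fixed distance from the endpoints.
2. Consider $\Sigma=I$ and the ridge objective $\frac1m\|x-\bar x\mathbf 1-\Phi\theta\|^2+\lambda\|\theta\|^2$ with $\lambda>0$. The limit $V_\infty$ of $V$ satisfies $V_\infty q<1$ for every $\gamma$ if and only if
$$\lambda>\frac{q^2}{4(1+q)} .$$

Since $q\le1$, least squares reaches consensus on every network in (A1) when $\gamma<1/2$ or $\gamma>2$, and so does ridge regression when $\lambda>1/8$. Since $q\ge c$, the window is never empty. The suggestion of Wu et al. that consensus extends to least squares is thus correct outside the window and incorrect inside it.

When $\beta<1$, innate opinions keep some disagreement alive, and the question becomes whether the loop amplifies it.

**Theorem 4 (Partial susceptibility).** Let $\beta<1$. With high probability, if $Vq\le1-\varepsilon$, the following hold.

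1. The spectral radius of $A$ is less than one. Hence the loop without clipping converges to its unique performatively stable point.
2. The clipped loop satisfies $\mathrm{Var}(x_t)\le C\,\mathrm{Var}(x^*)$ for all $t\le n^{1/4}$.

The collision probability $q=q(\beta)$ is continuous and increasing, and it vanishes as $\beta\to0$. If $Vq(1)>1$, there is therefore a unique critical susceptibility with $Vq(\beta)=1$. Disagreement is bounded by a multiple of innate disagreement below it, and has no such bound above it. Under perfect prediction on regular graphs, by contrast, stronger performativity reduces variance (Wu et al., 2026, Proposition 3).

## 7 Discussion

Whether a predictive loop homogenizes opinions is a joint property of the learner and the network. For the learners studied here, it can be decided from two separate measurements: a fit to pure noise, and a random walk computation.

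The results have limits. They use Gaussian features that are independent of the graph, and they do not cover trees or learned representations. Theorem 3 lets the population grow at a fixed horizon. Theorem 2 holds for all times, but does not exclude eventual consensus at $0$ or $1$. Determining the long-run behavior above the threshold, and the effect of homophilous features, are natural next steps.

## References

- D. Acemoglu, T. Lin, A. Ozdaglar, J. Siderius (2026). How AI aggregation affects knowledge. arXiv:2604.04906.
- M. Bayati, A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325.
- D. Brellmann, E. Berthier, D. Filliat, G. Frehse (2023). On double descent in reinforcement learning with LSTD and random features. arXiv:2310.05518.
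- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- B. Collins, P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* 264.
- E. Cyffers, A. Mirrokni, M. Mondelli (2025). Optimal regularization for performative learning. arXiv:2510.12249.
- N. Friedkin, E. Johnsen (1990). Social influence and opinions. *J. Math. Sociol.* 15.
- G. Gordon (1995). Stable function approximation in dynamic programming. *ICML*.
- U. Haagerup, F. Larsen (2000). Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.* 176.
- M. Hardt (2026). Retraining seeks stable signals. arXiv:2607.15623.
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.
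- G. Li, Y. Wei (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.
- A. Mahrous, R. Di Pietro (2026). The reflexivity threshold: a phase transition for multi-agent performative prediction. arXiv:2610.29577.
- E. Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.
- M. Mofakhami, I. Mitliagkas, G. Gidel (2023). Performative prediction with neural networks. *AISTATS*.
- J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt (2020). Performative prediction. *ICML*.
- H. Sompolinsky, A. Crisanti, H. Sommers (1988). Chaos in random neural networks. *Phys. Rev. Lett.* 61.
- S. Tsirtsis, K. Rawal, C. Russell, B. Mittelstadt, S. Wachter (2026). AI-mediated communication can steer collective opinion. arXiv:2605.16245.
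- J. Tsitsiklis, B. Van Roy (1996). Feature-based methods for large scale dynamic programming. *Mach. Learn.* 22.
- J. Wu, R. Abebe, C. Mendler-Dünner (2026). Reaching a consensus in predictive loops. arXiv:2603.12137.

## Appendix A Proofs

We write $\Gamma$ for a quantity $(\log n)^C$, which may change between lines and never depends on the horizon $k$ used below.

The matrix $S$ has rank at most $m$. By rotating the parameter space and deleting or adding zero rows of $S$, we may take $p=m$ without changing $XS$ or $S^\top S$. We work on the event that $m\|S_0\|^2\le C_0$ and $\|X\|\le C\sqrt n$. On this event,
$$V\le C_0,\qquad \|Sx\|^2\le C_0\mathrm{Var}(x).$$

### A.1 Auxiliary results

Define
$$H_a=R^aP,\qquad q_{aa'}=\frac{\mathrm{tr}(H_a^\top H_{a'})}m\ge0,\qquad q_a=\sum_{a'\ge0}q_{aa'},\qquad \pi^\top=\frac{\mathbf 1^\top(I-R)^{-1}}m .$$
Then $H=\sum_aH_a$ and $q=\sum_aq_a$.

**Lemma 1 (Network estimates).** With high probability, $m,N\ge cn$ and the following hold with $\rho=1-c/\log^2n$.

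1. $\|R^a\|,\ \|H_a\|,\ q_a\le C\rho^a$.
2. $\sum_i\pi_i\le C$, and $1\le m\pi_i\le C\log^3n$ for all $i$.
3. $c\le q_{00}\le q\le1$, and $\sum_{a\ge\ell}q_a\le C/\ell$ for all $\ell\ge1$.

If $\beta<1$, one may take $\rho=\beta$, and $m\pi_i\le C$.

*Proof.* Let $L$ be the graph Laplacian and $\Omega=\mathrm{diag}(\deg(i)(1-\alpha_i)/\alpha_i)$. The diagonal entries of $\Omega$ lie in $[c,C]$, and $\Psi=(\Omega+L)^{-1}\Omega$. Hence $\Psi$ and $R$ are self-adjoint and positive definite for the inner product weighted by $\Omega$. Also $\Psi_{ij}\ge\alpha_0^2/\Delta$ for neighbors $i,j$. For $g$ vanishing on $U$, it follows that
$$\langle g,(I-R)g\rangle_\Omega\ \ge\ \tfrac12\sum_{i,j}\Omega_{ii}\Psi_{ij}(g_i-g_j)^2\ \ge\ c\,g^\top Lg. \tag{2}$$

Walk around a spanning tree, using each of its edges twice. Cut this closed walk at its visits to $U$, into segments of lengths $\ell_j$. Let $E_j$ be the sum of squared increments of $g$ on segment $j$. Then $|g|\le(\ell_jE_j)^{1/2}$ on that segment, and $\sum_jE_j\le2g^\top Lg$. Therefore
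$$\sum_ig_i^2\le2\max_j\ell_j^2\cdot g^\top Lg,\qquad \Big(\sum_i|g_i|\Big)^2\le2\sum_j\ell_j^3\cdot g^\top Lg. \tag{3}$$

Each vertex occupies at most $\Delta$ positions of the walk. So $\ell$ consecutive positions avoid $U$ with probability at most $(1-\nu)^{\ell/\Delta}$. This gives $\max_j\ell_j\le C\log n$ with high probability, and $\mathbb E\sum_j\ell_j^3\le Cn$.

Write $\sum_j\ell_j^3$ as the sum, over steps of the walk, of the squared length of the enclosing segment, and cap these lengths at $C\log n$. One individual's status changes the capped sum by $O(\log^3n)$. By McDiarmid's inequality, $\sum_j\ell_j^3\le Cn$ with high probability. The same inequality shows that $m,N\ge cn$, and that at least $cn$ tree edges join $O$ to $U$. The last fact gives $q_{00}\ge c$.

By (2) and the first bound in (3), the spectrum of $R$ lies in $[0,\rho]$. This bounds $\|R^a\|$ and $\|H_a\|$. Applying (2) and the second bound in (3) to $g=(I-R)^{-1}\mathbf 1$ gives $\sum_i\pi_i\le C$.

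The row sums of $R^a$ are at most $\min(1,C\sqrt n\rho^a)$. By reversibility, its column sums are at most $C$ times this. Summing over $a$ bounds $m\pi_i$. When $\beta<1$, the row sums and the spectral radius of $R^a$ are at most $\beta^a$, which gives the final claim.

Finally, $H$ is substochastic. Hence $q\le1$ and
$$\sum_{a\ge\ell}q_a\le\mathbf 1^\top R^\ell\mathbf 1/m .$$
The right side is at most $C\rho^\ell$. It is also nonincreasing in $\ell$ with sum $\sum_i\pi_i$, so it is at most $C/\ell$. ∎

From now on we condition on such a split. The law of $S_0$ is invariant under right multiplication by orthogonal matrices. Given its spectrum, $S_0^\top S_0$ is thus a Haar conjugate of a diagonal matrix.

For a fixed $m\times m$ matrix $Y$, the function $\mathrm{tr}(S^\top SY)$ of the Haar matrix has mean $V\mathrm{tr}(QYQ)/m$ and Lipschitz constant $C\|Y\|/\sqrt m$. An $L_0$-Lipschitz function on $SO(m)$ deviates from its mean by $\tau$ with probability at most $2e^{-cm\tau^2/L_0^2}$ (Meckes, 2019, Chapter 5). Hence, with high probability,
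$$\big|\mathrm{tr}(S^\top SY)-V\,\mathrm{tr}(Y)/m\big|\le n^{-1/4}\|Y\| \tag{4}$$
simultaneously for any polynomially many fixed matrices $Y$.

**A Gaussian representation.** Fix a horizon $k\le n^{1/4}$. Put $\theta_t=Sx_t$ and $\sigma_t=\|\theta_t\|$. Apply Gram–Schmidt to $\theta_0,\dots,\theta_k$ to obtain orthonormal vectors $o_0,\dots,o_k$. If $\theta_t$ lies in the span of the earlier vectors, choose $o_t$ by a fixed rule.

The vector $o_t$ is determined by $S$, $x^*$ and $Xo_0,\dots,Xo_{t-1}$. Therefore $Z=X[o_0,\dots,o_k]$ is a standard Gaussian matrix independent of $(S,x^*)$. Moreover $X\theta_t=Zw_t$ for vectors $w_t\in\mathbb R^{k+1}$ with $\langle w_t,w_{t'}\rangle=\langle\theta_t,\theta_{t'}\rangle$.

For a fresh $\zeta\sim\mathcal N(0,I_{k+1})$, define
$$g_t=\mathrm{clip}(\bar x_t+\langle w_t,\zeta\rangle),\qquad \mu_t=\mathbb E g_t,\qquad d_t=\mu_t-\bar x_t,\qquad \tilde f_t=f_t-\mu_t\mathbf 1 .$$
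Moments of $g_t$ are always taken over $\zeta$ alone. Note that $\mathrm{Var}(g_t)\le\sigma_t^2$.

**Lemma 2 (Uniform concentration).** Take polynomially many $N\times N$ matrices $Y$ and vectors $y\in\mathbb R^N$ that are determined by $(S,x^*)$. With probability at least $1-e^{-c\sqrt n}$, for all of them and all $t,t'\le k$,
$$\big|\tilde f_t^\top Y\tilde f_{t'}-\mathrm{Cov}(g_t,g_{t'})\,\mathrm{tr}Y\big|\le n^{3/4}\|Y\|\sigma_t\sigma_{t'},\qquad |y^\top\tilde f_t|\le n^{1/4}\|y\|\sigma_t .$$
The same holds for the loop without clipping.

*Proof.* Normalize $\|Y\|=\|y\|=1$. If $\sigma_t=0$, then $\tilde f_t=0$. Otherwise $\tilde f_t/\sigma_t$ is obtained by applying $\psi-\mathbb E\psi$ to the rows of $Z$, where
$$\psi(\zeta)=\min\{l',\max\{-l,\langle e,\zeta\rangle\}\}$$
for a unit vector $e$ and levels $l,l'\in[0,\infty]$.

Fix two such functions, and call the resulting vectors $F$ and $F'$. Each is a $1$-Lipschitz function of $Z$. Since the rows of $Z$ are independent, $\mathbb EF^\top YF'=\mathrm{Cov}(\psi,\psi')\,\mathrm{tr}Y$.

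The norms $\|F\pm YF'\|$ are $2$-Lipschitz and have root mean square at most $2\sqrt n$. By Gaussian concentration, they lie within $cn^{1/4}$ of their root mean squares, except with probability $Ce^{-c\sqrt n}$. Polarization gives the first bound, with a factor $1/2$ to spare. The second bound follows because $y^\top F$ is centered and $1$-Lipschitz.

On the event $\|Z\|\le C\sqrt n$, capping $l,l'$ at $n$ changes all quantities by an exponentially small amount. The quantities are Lipschitz in $(e,l,l')$ with polynomial constants. A union bound over a net of size $e^{Ck\log n}$ makes the estimates uniform in these parameters. ∎

Split $x_t=u_t+v_t$, where $u_0=x_0$ and
$$u_{t+1}=Ru_t+\mu_tP\mathbf 1+b=Mu_t+(d_t+\bar v_t)P\mathbf 1+b,\qquad v_t=\sum_{a<t}H_a\tilde f_{t-1-a}. \tag{5}$$
Put $\hat\sigma_t=\sum_{a<t}\rho^a\sigma_{t-1-a}$. Apply Lemma 2 with $y=H_a^\top\mathbf 1$, with $Y=I$, and with $Y=H_a^\top S^\top SH_{a'}$. Together with (4), it gives for $t,t'\le k$
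$$|\bar v_t|\le Cn^{-1/4}\hat\sigma_t,\qquad \|v_t\|\le C\sqrt n\,\hat\sigma_t, \tag{6}$$
$$\Big|\langle Sv_t,Sv_{t'}\rangle-V\sum_{a<t,\,a'<t'}q_{aa'}\mathrm{Cov}(g_{t-1-a},g_{t'-1-a'})\Big|\le Cn^{-1/4}\hat\sigma_t\hat\sigma_{t'}. \tag{7}$$
The $q_{aa'}$ are nonnegative and symmetric, and $\mathrm{Cov}(g_j,g_{j'})\le(\sigma_j^2+\sigma_{j'}^2)/2$. So (7) implies
$$\|Sv_t\|^2\le\sum_{a<t}\big(Vq_a+n^{-1/4}\Gamma\rho^a\big)\sigma_{t-1-a}^2. \tag{8}$$

**Lemma 3 (Effect of clipping).** In the clipped loop, $\mu_t$ lies between $\bar x_t$ and $1/2$. If $\bar x_t\in[\eta/2,1-\eta/2]$, then $|d_t|\le C\sigma_t^2$. If $k$ is polylogarithmic in $n$, then $\bar x_t\in[\eta/2,1-\eta/2]$ for all $t\le k$.

*Proof.* By symmetry, assume $\bar x_t\le1/2$. For a standard normal $\xi$,
$$d_t=\mathbb E(\sigma_t\xi-\bar x_t)_+-\mathbb E(\sigma_t\xi-1+\bar x_t)_+\in\big[0,\ \sigma_t^2/(4\bar x_t)\big].$$
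Also $\mu_t\le\mathbb E\,\mathrm{clip}(1/2+\sigma_t\xi)=1/2$. This proves the first two claims.

Opinions lie in $[0,1]$, so $\sigma_t\le C$, and (6) gives $|\bar v_t|\le n^{-1/4}\Gamma$. Each entry of $u_{t+1}$ is a convex combination of $\mu_t$, entries of $u_t$ and entries of $x^*$. By induction, all entries of $u_t$ lie within $tn^{-1/4}\Gamma$ of $[\eta,1-\eta]$. ∎

**Lemma 4 (A determinant bound).** Let $B$ range over fixed complex $m\times N$ matrices with $\|B\|\le C/\sqrt n$. There is a constant $c_1>0$ with the following property. Put $c_B=c_1$ if $\|B\|_F^2\ge1+\varepsilon/2$, and $c_B=0$ otherwise. Then
$$\sup_B\ \mathbb E\Big(c_B-\frac1N\log|\det(I-XB)|\Big)_+\longrightarrow0 .$$

*Proof.* Let $Y=I-XB$ and $F_\tau=\frac1{2N}\log\det(Y^*Y+\tau^2)$. We show that $\mathbb E(c_B-F_\tau)_+\to0$ for each fixed $\tau>0$, and that $\mathbb E(F_\tau-F_0)\le C\tau^{2/3}$ for $\tau\le1/4$. Letting $\tau\to0$ then proves the lemma.

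*The regularized determinant.* Take any sequence of matrices $B$. We may replace $XB$ by $\mathsf OXB$, where $\mathsf O$ is an independent Haar orthogonal matrix. Almost surely, $\|XB\|\le C$ eventually and $\|XB\|_F^2/N-\|B\|_F^2\to0$. Condition on $X$. Pass to any subsequence along which $c_B$ is constant and the joint $*$-moments of the real and imaginary parts of $XB$ converge.

Haar orthogonal matrices are almost surely asymptotically free from bounded deterministic matrices with convergent moments (Collins and Śniady, 2006, Section 5). So $\mathsf OXB$ converges in $*$-moments to an R-diagonal operator $y$, with $\|y\|\le C$ and $\mathrm{tr}_0(y^*y)=\lim\|B\|_F^2$. Here $\mathrm{tr}_0$ is the tracial state.

Let $\mathcal B$ be the Brown measure of $y$. By Haagerup and Larsen (2000, Theorem 4.4), $\mathcal B$ is rotation invariant, and for every $\delta>0$,
$$\mathcal B\Big\{|z|^2\ge\frac{\varrho}{\delta(1-\varrho)}\Big\}\ge\varrho,\qquad\text{where }\varrho=\mathrm{tr}_0\frac{\delta y^*y}{1+\delta y^*y}.$$
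This is their radial distribution formula, with the S-transform written out. By the definition of the Brown measure,
$$\lim F_\tau\ \ge\ \int\log|1-z|\,d\mathcal B=\int\log^+|z|\,d\mathcal B\ \ge\ 0 .$$
If $\mathrm{tr}_0(y^*y)\ge1+\varepsilon/2$, a small constant $\delta$ gives $\varrho\ge\delta(1+\varepsilon/4)$. The integral is then at least $c_1:=\frac\delta2\log(1+\varepsilon/4)$. Since $F_\tau\ge\log\tau$, bounded convergence gives the first claim.

*Small singular values.* Let $y_i$ be row $i$ of $Y$. Let $Y_i$ and $X_i$ be $Y$ and $X$ with row $i$ deleted, and put $G_i=(Y_i^*Y_i+\tau^2)^{-1}$. By the Schur complement formula,
$$\mathcal N(\tau):=\tau^2\,\mathrm{tr}(Y^*Y+\tau^2)^{-1}=\sum_i\frac1{1+y_iG_iy_i^*}.$$
Also $\tau^2\,\mathrm{tr}\,G_i\ge\mathcal N(\tau)$.

The matrix $Y_i+X_iB$ is the identity with row $i$ deleted. Hence
$$I-e_ie_i^\top\preceq2Y_i^*Y_i+2\|X_i\|^2B^*B .$$
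Taking the trace against $G_i$ gives
$$\mathbb E[y_iG_iy_i^*\mid X_i]=(G_i)_{ii}+\mathrm{tr}(BG_iB^*)\ge\frac{\mathrm{tr}\,G_i-2N}{1+2\|X_i\|^2}.$$

A nonnegative quadratic polynomial $\mathcal Q$ in Gaussian variables satisfies $\mathbb P(\mathcal Q\le h)\le C\sqrt{h/\mathbb E\mathcal Q}$ (Carbery and Wright, 2001). Integrating gives $\mathbb E(1+\mathcal Q)^{-1}\le C(\mathbb E\mathcal Q)^{-1/2}$.

If $\mathcal N(\tau)\ge N\tau^{2/3}$, then every event $\{\mathrm{tr}\,G_i\ge N\tau^{-4/3}\}$ occurs. The $i$-th event depends only on $X_i$. On it, the $i$-th term of $\mathcal N(\tau)$ has conditional mean at most $C\tau^{2/3}(1+\|X_i\|)/\sqrt N$. Therefore $\mathbb E\,\mathcal N(\tau)\le CN\tau^{2/3}$. Integrating $\partial_\tau F_\tau=\mathcal N(\tau)/(N\tau)$ gives the second claim. ∎

### A.2 Proof of Theorem 1

Here $b=0$. Let $\omega=1+\log^{-5}n$, and let $k$ be a polylogarithmic horizon, to be chosen in Step 4.

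*Step 1: the gain of the loop is below one.* By Lemma 1,
$$\sum_aq_a(\omega^{a+1}-1)\le C(\omega-1)\sum_a(a+1)(\rho\omega)^a=o(1).$$
We also have $\sigma_t^2\le C\,\mathrm{Var}(u_t)+(1+\varepsilon/2)\|Sv_t\|^2$. Insert (8), sum over $t$, and use $Vq\le1-\varepsilon$ to absorb the last term. For every $T\le k$ this gives
$$\sum_{t\le T}\sigma_t^2\le C\sum_{t\le T}\mathrm{Var}(u_t),\qquad \mathcal S_T:=\sum_{t\le T}\omega^t\sigma_t^2\le C\sum_{t\le T}\omega^t\,\mathrm{Var}(u_t). \tag{9}$$

*Step 2: an energy inequality.* We have $\pi^\top R=\pi^\top-\mathbf 1^\top/m$, $\ \pi^\top P\mathbf 1=1$ and $R\mathbf 1+P\mathbf 1=\mathbf 1$. Apply Jensen's inequality in each row. For every $z\in\mathbb R^m$ and all scalars $\mu,h$,
$$\sum_i\pi_i\big((Rz+\mu P\mathbf 1)_i-h\big)^2\le\sum_i\pi_i(z_i-h)^2-\mathrm{Var}(z)-(\bar z-h)^2+(\mu-h)^2. \tag{10}$$
Take $z=u_t$, $\mu=\mu_t$ and $h=1/2$. By Lemma 3,
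$$(\mu_t-\tfrac12)^2\le(\bar x_t-\tfrac12)^2\le(\bar u_t-\tfrac12)^2+C|\bar v_t| .$$
Summing (10) over $t$ and using $\sum_i\pi_i\le C$ gives $\sum_{t\le k}\mathrm{Var}(u_t)\le C$. By (9),
$$\sum_{t\le k}\sigma_t^2\le C. \tag{11}$$

*Step 3: exponential decay.* Define the seminorm $|z|_*^2=\min_h\sum_i\pi_i(z_i-h)^2$. By Lemma 1,
$$\mathrm{Var}(z)\le|z|_*^2\le C\log^3n\cdot\mathrm{Var}(z).$$
Taking $\mu=\bar z$ in (10) gives $|Mz|_*\le(1-c/\log^3n)|z|_*$. Also $|P\mathbf 1|_*\le1$. By (5) and Young's convolution inequality,
$$\sum_{t\le T}\omega^t|u_t|_*^2\le\Gamma\Big(|u_0|_*^2+\sum_{t<T}\omega^t(d_t^2+\bar v_t^2)\Big). \tag{12}$$
By (6), the terms $\bar v_t^2$ contribute at most $n^{-1/2}\Gamma\mathcal S_T$, which can be absorbed. Combining (9), (12) and Lemma 3 gives
$$\mathcal S_T\le\Gamma\Big(1+\sum_{t<T}\omega^td_t^2\Big)\le\Gamma\Big(1+\sum_{t<T}\sigma_t^2\,\mathcal S_t\Big).$$
By the discrete Gronwall inequality and (11), $\mathcal S_k\le e^\Gamma$. Then (12) and (6) give
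$$\mathrm{Var}(x_t)\le e^\Gamma\omega^{-t}\qquad(t\le k). \tag{13}$$

*Step 4: all later times.* Run the loop without clipping from a basis vector $e_i$. Now $d_t=0$, so Steps 1 and 3 need neither Step 2 nor Lemma 3. They give $\mathrm{Var}(A^te_i)\le\Gamma\omega^{-t}$ for $t\le k$. The failure probability in Lemma 2 permits a union bound over $i$. Hence
$$\|QA^t\|\le n^2\omega^{-t/2}\qquad(t\le k).$$

Choose the polylogarithmic horizon $k$ so that $\omega^k\ge n^{20}e^\Gamma$, with $\Gamma$ as in (13). Since $A\mathbf 1=\mathbf 1$, we have $QA^{t+t'}=QA^tQA^{t'}$. Since $\|QA^k\|\le\omega^{-k/4}$, it follows that $\|QA^t\|\le n^2\omega^{-t/4}$ for every $t\ge0$.

Return to the clipped loop. By (13), $\|Qx_k\|\le n^{-9}$. If we continue from $x_k$ without clipping, then
$$\|Qx_t\|\le n^{-7}\omega^{-(t-k)/4}\qquad(t\ge k).$$
Along this continuation, every prediction is within $C\|Qx_t\|$ of $\bar x_t$, and $|\bar x_{t+1}-\bar x_t|\le C\|Qx_t\|$. These bounds sum to $o(1)$, while $\bar x_k\in[\eta/2,1-\eta/2]$. So no prediction is clipped after time $k$, and the continuation is the true trajectory.

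Both $x_t$ and $f_t$ therefore converge to a common constant $c^*\in(0,1)$, with error at most $\omega^{-(t-k)/4}$. Expressed opinions are averages of their entries, which proves the theorem. ∎

### A.3 Proof of Theorem 2

For $|z|<1$,
$$\det(I-zA)=\det(I-zM)\det(I-XB(z)),\qquad B(z)=zS(I-zM)^{-1}P .$$
Fix a constant $r<1$ and let $|z|=r$. Put $H(z)=\sum_az^aH_a$. Then $\|H(z)\|\le C/(1-r)$ and $|\mathbf 1^\top H(z)\mathbf 1|\le m$. By the Sherman–Morrison formula, $(I-zM)^{-1}P$ differs from $H(z)$ by a rank-one matrix of bounded norm. Hence $\|B(z)\|=O(n^{-1/2})$, and (4) gives, uniformly in $z$,
$$\|B(z)\|_F^2=V\sum_{a,a'}q_{aa'}z^{a+1}\bar z^{a'+1}+o(1).$$

By Lemma 1, for every $\ell$ the sum differs from $q$ by at most
$$2\sum_aq_a|1-z^{a+1}|\le2\ell|1-z|+C/\ell .$$
We can therefore choose $r$ so that $\|B(z)\|_F^2\ge1+\varepsilon/2$ on an arc of constant length of the circle $|z|=r$.

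The spectral radius of $M$ is at most one. Apply Jensen's formula, and then Lemma 4 conditionally on $S$, together with Fubini's theorem and Markov's inequality. With high probability,
$$\sum_i\log^+\big(r|\lambda_i(A)|\big)=\frac1{2\pi}\int_0^{2\pi}\log\big|\det\big(I-XB(re^{\mathrm i\vartheta})\big)\big|\,d\vartheta\ge cn .$$
Since $\|A\|\le C$, at least $cn$ eigenvalues have modulus above $1/r$.

Now let $\beta=1$. The update (1) is piecewise affine. Its linear parts are
$$R+PD(\mathbf 1\mathbf 1^\top/m+XS),$$
where $D$ ranges over diagonal $0/1$ matrices. The determinant of each is a polynomial in $X$, with value $\det R\cdot(1+\mathbf 1^\top R^{-1}PD\mathbf 1/m)$ at $X=0$.

This value is positive. Indeed $\det R>0$, and $\Psi^{-1}=I+\Omega^{-1}L$ is a nonsingular M-matrix, so that
$$R^{-1}P=-(\Psi^{-1})_{OU}\big((\Psi^{-1})_{UU}\big)^{-1}\ge0 .$$
Almost surely, all linear parts are thus invertible, and preimages of null sets under the update are null.

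A trajectory that converges to an interior consensus is eventually unclipped. From then on it lies in the subspace of vectors with a bounded orbit under $A$. This subspace is proper, because $A$ has an expanding eigenvalue. The initial conditions that ever reach it form a null set. ∎

### A.4 Proof of Theorem 3

Take $k=T$. All $o(1)$ terms are for fixed $T$ and $s$.

*Step 1: separating the innate noise.* Let $\mu^*=\mathbb Ex_i^*$ and $\xi=x^*-\mu^*\mathbf 1$. Let $J_0$ be the restriction from $\mathbb R^n$ to $\mathbb R^O$. By (5),
$$u_t=J_t\xi+u_t',\qquad J_t=R^tJ_0+(1-\beta)\sum_{a<t}R^aJ_0\Psi,$$
$$u_t'=\mu^*\mathbf 1+\sum_{a<t}(\mu_{t-1-a}-\mu^*)H_a\mathbf 1 .$$
The matrices $J_t$ are entrywise nonnegative.

The vector $\xi$ has independent bounded entries and is independent of $S$. By Chebyshev's inequality and (4),
$$\langle SJ_t\xi,SJ_{t'}\xi\rangle=\frac{s^2V}m\,\mathrm{tr}(J_t^\top J_{t'})+o(1),\qquad\langle SJ_t\xi,SH_a\mathbf 1\rangle=o(1).$$
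By the second bound in Lemma 2, $Sv_{t'}$ has inner product $o(1)$ with each $SJ_t\xi$ and each $SH_a\mathbf 1$. So the three parts $SJ_t\xi$, $Su_t'$ and $Sv_t$ of $\theta_t$ are asymptotically orthogonal, also across different times.

Let $y_0,\dots,y_T\ge0$ be bounded weights, extended by zero. Discard the contribution of $u'$, and use (7) and $\|\sum_ty_tJ_t\|_F^2\ge my_0^2$. This gives
$$\Big\|\sum_ty_t\theta_t\Big\|^2\ge s^2Vy_0^2+V\sum_{a,a'}q_{aa'}\mathrm{Cov}(F_a,F_{a'})-o(1), \tag{14}$$
where $F_a=\sum_{j\ge0}y_{j+1+a}\,g_j$. The error is uniform over bounded weights.

*Step 2: a lower bound that survives clipping.* The numbers $q_{aa'}$ are the inner products of the matrices $H_a/\sqrt m$. Projecting these matrices on the unit vector $H/\sqrt{mq}$ shows that $(q_{aa'})\succeq(q_aq_{a'}/q)$. The second term of (14) is therefore at least $\mathrm{Var}(\sum_ah_aF_a)$, where $h_a=\sqrt{V/q}\;q_a$.

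Let $\chi_j$ be the probability that $\bar x_j+\langle w_j,\zeta\rangle$ lies in $[0,1]$. Gaussian integration by parts gives $\mathbb E[g_j\zeta]=\chi_jw_j$. Bessel's inequality gives $\mathrm{Var}(F)\ge\|\mathbb E[F\zeta]\|^2$ for every square-integrable $F$. Thus (14) implies
$$\Big\|\sum_ty_t\theta_t\Big\|^2\ge s^2Vy_0^2+\Big\|\sum_j(\mathcal Ty)_j\theta_j\Big\|^2-o(1),\qquad(\mathcal Ty)_j=\chi_j\sum_ah_ay_{j+1+a}.$$

Iterate this inequality $T+1$ times, starting from the indicator $y$ of time $T$. By Cauchy–Schwarz,
$$\sigma_T^2\ge\frac{s^2V}{T+1}\Big(\sum_{i=0}^T(\mathcal T^iy)_0\Big)^2-o(1).$$
The inner sum runs over strictly decreasing sequences of times from $T$ to $0$. Each factor $\chi_j\le1$ occurs at most once in each term. So the sum is at least $\mathcal U_T\prod_{j<T}\chi_j$, where
$$\mathcal U_0=1,\qquad \mathcal U_t=\sum_{a<t}h_a\,\mathcal U_{t-1-a}.$$

*Step 3: clipping must be frequent.* We have $V\ge1$ and $\sum_ah_a=\sqrt{Vq}\ge\sqrt{1+\varepsilon}$. By Lemma 1, $h_0\ge c$ and $\sum_{a\ge\ell}h_a\le C/\ell$. So there are constants $\ell$ and $\Lambda>1$ with $\sum_{a<\ell}h_a\Lambda^{-a-1}\ge1$. For $t<\ell$ we have $\mathcal U_t\ge h_0^t\ge c\Lambda^t$, and induction extends the bound $\mathcal U_t\ge c\Lambda^t$ to all $t$.

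Since $\sigma_T\le C$,
$$\prod_{j<T}\chi_j\le\frac{C\sqrt{T+1}}s\,\Lambda^{-T}\le e^{-cT}\qquad\text{for }T\ge C\log(1/s).$$
On the other hand, every $\chi_j$ is at least $c$, because $\bar x_j\in[0,1]$ and $\sigma_j\le C$. Hence $1-\chi_j\ge c$ in at least $cT$ rounds.

By Lemma 3 and Chebyshev's inequality, $1-\chi_j\le4\sigma_j^2/\eta^2$. So $\sigma_j\ge c$ in these rounds, and $\mathrm{Var}(x_j)\ge\sigma_j^2/C_0\ge c$.

In each such round, both half-spaces $\{\langle w_j,\zeta\rangle\le-1\}$ and $\{\langle w_j,\zeta\rangle\ge1\}$ have Gaussian measure at least $c$. By the uniform law of large numbers for half-spaces in $\mathbb R^{T+1}$, each contains at least $cn$ rows of $Z$. The corresponding individuals receive the predictions $0$ and $1$, respectively. ∎

### A.5 Proof of Theorem 4

For $\beta<1$, use the norm $|z|_*^2=\sum_i\pi_iz_i^2$. By Lemma 1, it is comparable to $\|z\|^2/m$. The rows of $M$ sum to $\beta$, and $\pi^\top P\mathbf 1\le1$. Applying Cauchy–Schwarz in each row gives
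$$|Mz|_*^2\le\beta\big(|z|_*^2-\mathrm{Var}(z)\big)\le\beta|z|_*^2. \tag{15}$$

Run the loop without clipping, with $b=0$, from $e_i$. Inequality (9) holds as before, and (15) yields (12) for the new norm. Since $d_t=0$, these two inequalities and (6) give $\|A^te_i\|^2\le m\Gamma\omega^{-t}$ for $t\le k$. A union bound over $i$ shows that $\|A^k\|<1$ for a polylogarithmic $k$. This proves part 1.

For part 2, take $k=\lfloor n^{1/4}\rfloor$ and $\rho=\beta$. Let $\mu^*$ and $s^2$ be the mean and variance of the entries of $x^*$. The claim is trivial unless $s$ is below a small constant. Put $\sigma_t^*=\max_{j<t}\sigma_j$, with $\sigma_0^*=0$.

Subtract $\mu^*\mathbf 1$ in (5), and note that $|b-(1-\beta)\mu^*\mathbf 1|_*\le Cs$. By (15), (6) and (8),
$$|u_t-\mu^*\mathbf 1|_*\le C\Big(s+\max_{j<t}|d_j|+n^{-1/4}\sigma_t^*\Big),$$
$$\sigma_t\le C|u_t-\mu^*\mathbf 1|_*+(1-\varepsilon/3)\sigma_t^* .$$

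Suppose that $\sigma_j\le C_1s$ and $\bar x_j\in[\eta/2,1-\eta/2]$ for all $j<t$. Lemma 3 gives $|d_j|\le CC_1^2s^2$. If $s$ is small and $n$ is large in terms of $C_1$, it follows that $|u_t-\mu^*\mathbf 1|_*\le Cs$, with $C$ independent of $C_1$.

For a large enough constant $C_1$ we then get $\sigma_t\le C_1s$. Also $|\bar x_t-\mu^*|\le Cs\le\eta/2$. This closes the induction. Finally, (6) gives $\mathrm{Var}(x_t)\le Cs^2$. ∎

### A.6 Proof of Corollary 1

For least squares with $\gamma<1$, the matrix $S_0$ is the pseudoinverse of the whitened design, whatever $\Sigma$ is. In the cases of part 1, $m\|S_0\|^2\to(1-\sqrt\gamma)^{-2}$ by the standard limit for the smallest singular value of a Gaussian matrix. For ridge regression, $m\|S_0\|^2\le1/(4\lambda)$. So (A2) holds.

The limits of $V$ are the standard variance formulas (Hastie et al., 2022). For least squares,
$$V\to\frac\gamma{1-\gamma}\quad(\gamma<1),\qquad V\to\frac1{\gamma-1}\quad(\gamma>1).$$
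Comparing these limits with $1/q$ proves part 1.

For ridge regression, $V_\infty=\delta/(1-\delta)$, where $\delta=\gamma/(1+\kappa)^2$ and $\kappa>0$ solves $\lambda=\kappa(1-\gamma/(1+\kappa))$. As $\gamma$ ranges over $(0,\infty)$, $\kappa$ ranges over $(\lambda,\infty)$, and
$$\delta=\frac{\kappa-\lambda}{\kappa(1+\kappa)} .$$
The maximum of $\delta$ is $1/(1+2\kappa_0)$, attained at the $\kappa_0$ with $\lambda=\kappa_0^2/(1+2\kappa_0)$. Hence $\max_\gamma V_\infty=1/(2\kappa_0)$. This is less than $1/q$ exactly when $\kappa_0>q/2$, that is, when $\lambda>q^2/(4(1+q))$. ∎
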